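\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsthm,amsfonts,amssymb,enumerate}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ARA}{ARA}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Sharp Moment Thresholds for the Optimal Marginal Utility\\ in Jump Diffusion Models}
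\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the moments of the marginal utility of optimal terminal net wealth in a Brownian--Poisson market with a bounded liability. The coefficients are bounded, with volatility and jump size bounded away from zero. The utility has absolute risk aversion bounded away from zero, and bounded absolute prudence with a limit at $-\infty$. For $1<p\le2$ we find an explicit bound on the oscillation of the drift-corrected liability which guarantees a finite $p$-th moment. For $p<2$ the bound is sharp and does not depend on the market. For $p=2$ it depends on the share of variance due to jumps, and is sharp when this share is constant. For a generic bounded liability no moment of order $p>2$ is finite. In the corresponding pure jump and pure diffusion models all moments are finite.
\end{abstract}

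\section{Introduction}

The maximization of expected utility from terminal wealth has been a central problem of continuous time finance since the work of Merton \cite{M}. In incomplete markets it is solved by convex duality, see \cite{KS} and, for utilities defined on the real line, \cite{Sch}, \cite{OZ}. Duality associates with the optimal wealth $X^*$ and the liability $H$ the random variable $U'(X^*_T+H)$. After normalization this is the density of a martingale measure, the investor's pricing kernel. Beyond the finiteness of a generalized entropy, the general theory says little about its size.

Constructive descriptions of the optimal strategy come from backward equations. For the exponential utility we refer to \cite{HIM} and, in the presence of jumps, to \cite{Be}, \cite{Mo}, \cite{LQ}, \cite{MeSt}. For general utilities a forward backward system was derived in \cite{HHIRZ}, extended to continuous semimartingales in \cite{ST} and solved in a Markovian Brownian setting in \cite{FI}. Santacroce, Siri and Trivellato \cite{SST} carried this approach over to a price driven by a Brownian motion and a Poisson process. Both their necessary condition and their verification theorem assume, as in \cite{HHIRZ}, that $U'(X^*_T+H)$ is square integrable. They call this condition (H2) and check it in some pure jump cases. The condition also has an economic meaning: by \cite{HJ}, it says that claims priced with the investor's kernel have uniformly bounded Sharpe ratios.

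In this paper we ask when (H2) is true in the model of \cite{SST}, and more generally which moments of $U'(X^*_T+H)$ are finite. The exponent $2$ turns out to be critical.

We assume that the coefficients are bounded and that the volatility $\sigma$ and the jump size $\eta$ are bounded away from zero. The utility has absolute risk aversion bounded away from zero, and its absolute prudence is bounded and tends to a limit $\delta$ at $-\infty$. The relevant quantity is the oscillation of $\delta H+A_T$, where $A_T$ is an explicit drift correction which is constant when the coefficients are deterministic. There are three regimes.

For $1<p<2$, the $p$-th moment is finite if this oscillation is smaller than
\[
\frac1p+\frac1{p-1}+2\log\frac p{p-1},
\]
and this constant cannot be increased in any such market. For $p=2$, let $\nu$ be the jump intensity and let $\rho^2=\eta^2\nu/(\sigma^2+\eta^2\nu)$ be the share of variance due to jumps. If $\rho$ is constant, the sharp threshold is
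\[
\log\frac{1+\rho}{1-\rho}\quad\text{for }\rho\le\tfrac12,\qquad\qquad \log(2+2\rho)+2\rho^2-\tfrac12\quad\text{for }\rho\ge\tfrac12 .
\]
For $p>2$ the threshold is zero. Indeed, outside a meagre set of bounded liabilities no moment of order larger than $2$ is finite. With constant coefficients, this remains true among bounded continuous functions of the terminal price.

These effects need both sources of risk, since all moments are finite in the pure jump and in the pure diffusion model. In particular, arbitrarily small jumps added to a Black--Scholes model destroy (H2) for some very small liabilities.

The mechanism is as follows. When the Brownian exposure $Z$ of the liability is large, the investor hedges it only if the hedge gains from a jump. Otherwise most of the exposure is left open, and the pricing kernel jumps by a factor of order $|Z|$. The $p$-th moment then collects a term of order $|Z|^p$, which competes with diffusion terms of order $Z^2$. We resolve this competition with Burkholder's method of special functions \cite{Bu}. The limiting problem, in which an exposure is either fully hedged or not hedged at all, is related to the martingale transforms with multipliers in $[0,1]$ studied by Choi \cite{Ch}.

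The closest earlier results known to us rest on BMO estimates and reverse H\"older inequalities (\cite{Ka}, \cite{DGRSSS}, \cite{Be}, \cite{Mo}). For the exponential of a continuous BMO martingale they give some finite moment of order $p>1$, and any prescribed moment if the norm is small enough. Our result for $p>2$ shows that smallness of the liability has no such effect here. Sharp integrability conditions for a different problem, with positive wealth and an unbounded market price of risk, are found in \cite{FMW} and \cite{KW}. To the best of our knowledge, neither the critical exponent nor the thresholds above have appeared before.

Section 2 describes the model and derives from duality the facts we need about the forward backward system. Section 3 contains the three main theorems. Section 4 treats the pure jump and pure diffusion models. Section 5 settles the borderline case for the exponential utility and considers the pure investment problem. The special function is constructed in the Appendix.

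\section{Model settings and preliminary results}

Let $W$ be a Brownian motion and $N$ an independent Poisson process with intensity $\nu>0$ on $[0,T]$, and put $n_t=N_t-\nu t$. The filtration $(\cF_t)$ is the completed one generated by $W$ and $N$, and $\E_t=\E[\,\cdot\,|\cF_t]$. Interest rates are zero and the risky asset follows
\begin{equation}\label{price}
dS_t=S_{t^-}dR_t,\qquad dR_t=\mu_tdt+\sigma_tdW_t+\eta_tdn_t,\qquad S_0>0,
\end{equation}
where $\mu,\sigma,\eta$ are bounded predictable processes and $\eta>-1$. We consider three cases:
\begin{description}
\item{(JD)} $|\sigma|$ and $|\eta|$ are bounded away from zero;
\item{(PJ)} $\sigma\equiv0$, $|\eta|$ is bounded away from zero and $\mu/\eta\le c<\nu$ for a constant $c$;
\item{(PD)} $\eta\equiv0$ and $|\sigma|$ is bounded away from zero.
\end{description}
In case (JD) we assume $\sigma\eta>0$. This costs nothing: we can replace $W$ by $\sgn(\sigma\eta)\cdot W$ and $\sigma$ by $\sgn(\eta)|\sigma|$, and the martingale representation property is preserved.

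For $x\in\R$, the class $\Pi_x$ consists of the predictable $\pi$ with $\E\int_0^T\pi_t^2dt<\infty$, and the wealth is $X^\pi=x+\pi\cdot R$. Given a bounded $\cF_T$-measurable liability $H$, the problem is
\begin{equation}\label{problem}
\text{to maximize}\quad \E[U(X^\pi_T+H)]\quad\text{over all }\pi\in\Pi_x,
\end{equation}
where $U\in C^3(\R)$, $U'>0$ and $U''<0$. The first three conditions below are labelled as in \cite{SST}.
\begin{description}
\item{(H1)} $\ARA=-U''/U'\ge k$ on $\R$, for some $k>0$;
\item{(H2)} $\E[U'(\xi)^2]<\infty$, for a specified random variable $\xi$;
\item{(H3)} $\E|U(\xi)|<\infty$, for a specified random variable $\xi$;
\item{(H4)} the absolute prudence $-U'''/U''$ is bounded and has a limit $\delta$ at $-\infty$.
\end{description}
\emph{Conditions (H1) and (H4) are assumed throughout the paper.} They hold for finite sums of exponential utilities and for the class considered in \cite{FI}. Unless stated otherwise, (H2) refers to the optimal terminal net wealth.

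If $|U'''/U''|\le K$, then $U'(x)=\int_x^\infty|U''|\ge|U''(x)|/K$, so $k\le\ARA\le K$. By l'H\^opital's rule $\ARA(x)\to\delta$ as $x\to-\infty$, and so $\delta>0$. Replacing $U$ by $U(\cdot/\delta)$ and $(x,H,\pi)$ by $(\delta x,\delta H,\delta\pi)$, \emph{we take $\delta=1$ in all proofs and in all formulas involving the function}
\[
\phi(u)=-(U')^{-1}(e^u).
\]
We have $\phi'=1/\ARA$ and $\phi''=(\ARA+U'''/U'')/\ARA^2$, the right-hand sides being evaluated at $-\phi(u)$. Hence
\begin{equation}\label{phi}
\frac1K\le\phi'\le\frac1k,\qquad \phi''\text{ is bounded},\qquad \phi'(u)\to1\ \text{ and }\ \phi''(u)\to0\ \text{ as }u\to+\infty .
\end{equation}
The letter $C$ denotes positive constants which may change from line to line.

The drift of the price enters our results through
\begin{equation}\label{a}
a_t=\max_{q\in\R}\Big\{q\mu_t-\tfrac12q^2\sigma_t^2-\nu\big(e^{-q\eta_t}-1+q\eta_t\big)\Big\}\ge0,\qquad A_t=\int_0^ta_s\,ds .
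\end{equation}
The maximizer $q_t$ solves $\mu-q\sigma^2+\eta\nu(e^{-q\eta}-1)=0$ and is bounded in each of the three cases. We set
\[
\widehat H=\delta H+A_T,\qquad \osc\widehat H=\esssup\widehat H-\essinf\widehat H .
\]
If the coefficients are deterministic, then $\osc\widehat H=\delta\osc H$.

Let $\cM$ be the set of equivalent local martingale measures with finite relative entropy. We shall use three standard facts.
\begin{description}
\item{(F1)} The running supremum of an integral of a bounded predictable process against $dt$, $dW$ or $dN$ has all exponential moments.
\item{(F2)} By Young's inequality, a nonnegative random variable with an exponential tail under $\PP$ is integrable under every $\Q\in\cM$.
\item{(F3)} If $h$ is predictable and $|h\,\Delta N|\le C$, then $|h|\le C$ holds $d\PP\otimes dt$-a.e.
\end{description}
By It\^o's formula, $\alpha^0=\exp(A-q\cdot R)$ is the density process of a measure $\Q^0\in\cM$ and has all moments. This is the entropy--Hellinger measure of \cite{CS}. By (F1) and (F2), $q\cdot R$ is a martingale under every $\Q\in\cM$, so that $\E^\Q_t[\log(\alpha^0_T/\alpha^0_t)]=\E^\Q_t[A_T-A_t]$. Jensen's inequality then gives
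\begin{equation}\label{ent}
\E^{\Q^0}_t[\log\Xi]\le\log\E_t[\Xi]+\E^{\Q^0}_t[A_T-A_t],\qquad\quad
\E^\Q_t\Big[\log\frac{\alpha_T}{\alpha_t}\Big]\ge\E^\Q_t[A_T-A_t],
\end{equation}
for every positive integrable $\Xi$ and every $\Q\in\cM$ with density process $\alpha/\alpha_0$.

We write the forward backward system of \cite{SST} in terms of $\alpha=U'(X+Y)$. A \emph{bounded solution} is a pair $(\pi,\alpha)$ with the following properties. The process $\pi$ is predictable and $\int_0^T\pi^2_tdt<\infty$ a.s. The process $\alpha$ is a strictly positive local martingale with
\begin{equation}\label{opt}
d\alpha_t=\alpha_{t^-}(-\zeta_tdW_t+\gamma_tdn_t),\qquad \mu-\sigma\zeta+\eta\nu\gamma=0 .
\end{equation}
Finally, $Y=(U')^{-1}(\alpha)-X^\pi$ is bounded and $Y_T=H$. The second equation in \eqref{opt} is the optimality equation of \cite{SST}. It says that $\alpha R$ is a local martingale, and then so is $\alpha X^{\pi'}$ whenever $\int_0^T(\pi'_t)^2dt<\infty$ a.s.

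Put $X=X^\pi$, $\ell=\log\alpha$, $j=\log(1+\gamma)$ and $\widehat Y=\delta Y+A$. Then $Y=-\phi(\ell)-X$, and It\^o's formula gives
\begin{equation}\label{dyn}
d\ell=-\zeta\,dW-\big(\tfrac12\zeta^2+\nu\gamma\big)dt+j\,dN,\qquad dY=Z\,dW+b\,dt+\Psi\,dN .
\end{equation}
Here, writing $(u,z,\psi)$ for $(\ell_-,Z,\Psi)$,
\begin{gather}
\mu-\sigma\zeta+\eta\nu\gamma=0,\qquad z=\phi'(u)\zeta-\pi\sigma,\qquad \psi=\phi(u)-\phi(u+j)-\pi\eta,\label{alg}\\
b=\tfrac12\big(\phi'(u)-\phi''(u)\big)\zeta^2+\phi'(u)\nu\gamma+\pi(\eta\nu-\mu).\label{b}
\end{gather}

\begin{lemma}\label{coef}
For all $(t,\omega)$ and $u,z,\psi\in\R$, system \eqref{alg} with $\gamma=e^j-1$ has a unique solution $(\pi,\zeta,j)$. For $|\psi|\le M$ the following estimates hold, with constants independent of $(t,\omega,u)$.
\begin{enumerate}[(i)]
\item $|\pi|+|\zeta|+|\gamma|\le C(1+|z|)$ and $|b|\le C(1+z^2)$.
\item In case (JD), if $z\le0$, then $|\zeta|+|\gamma|\le C$ and $|b|\le C(1+|z|)$. If $z\ge0$, then
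\[
|\phi'(u)\zeta-z|+\Big|\phi'(u)\frac{\eta\nu}{\sigma}\gamma-z\Big|\le C\log(2+z),\qquad
\Big|b-\tfrac12\big(\phi'(u)-\phi''(u)\big)\zeta^2\Big|\le C(1+z).
\]
\item In case (JD), if $|z|\le M$, then $\zeta$ and $j$ are bounded and Lipschitz in $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (PJ) the first equation gives the bounded value $j=\log(1-\mu/(\eta\nu))$, the third gives a bounded $\pi$, and $\zeta=z/\phi'(u)$. In case (PD) we have $\zeta=\mu/\sigma$, the second equation gives $\pi$, and the third gives $j$, with $|j|\le K|\psi|$.

In case (JD) we eliminate $\zeta$ and $\pi$ and obtain
\begin{equation}\label{j}
z=\phi'(u)\,\frac{\mu+\eta\nu(e^j-1)}\sigma+\frac\sigma\eta\big(\psi+\phi(u+j)-\phi(u)\big).
\end{equation}
The derivative in $j$ of the right-hand side is at least $\sigma/(K\eta)$, so there is a unique solution. The right-hand side is at least $e^j/C-C$ for $j\ge0$, and at most $j/C+C$ for $j\le0$. Therefore
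\[
-C(1+z^-)\le j\le\log\big(C(1+z^+)\big).
\]
For $z\le0$ this shows that $\gamma$ and $\zeta$ are bounded, and the second equation in \eqref{alg} gives $|\pi|\le C(1+|z|)$. For $z\ge0$ we get $|j|\le C\log(2+z)$, and the third equation gives the same bound for $|\pi|$. The first two equations and \eqref{b} now yield (i) and (ii). For bounded $j$, the derivative in $u$ of the right-hand side of \eqref{j} is bounded by \eqref{phi}, which gives (iii).
\end{proof}

The next proposition is our starting point. Its existence part is a consequence of duality, and it requires neither (H2) nor (H3).

\begin{proposition}\label{prel}
In each of the cases (JD), (PJ), (PD), for every $x\in\R$ and every bounded $H$, the following hold.
\begin{enumerate}[(i)]
\item There is exactly one bounded solution $(\pi^*,\alpha)$, and $\pi^*$ is the unique optimal strategy for \eqref{problem}. The process $\alpha$ is a martingale and $d\Q=(\alpha_T/\alpha_0)\,d\PP$ belongs to $\cM$. The optimal wealth $X$ is a $\Q$-martingale and a supermartingale under every measure in $\cM$.
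\item The quantities $|Y|$, $|\Psi|$, $\E\int_0^T(\pi^*_t)^2dt$ and $\E_\tau\int_\tau^TZ_t^2dt$, for stopping times $\tau$, are bounded by a constant which depends on $H$ only through $\|H\|_\infty$.
\item For every $\epsilon>0$ there is $u_\epsilon$ such that, for every $t$,
\[
\essinf\widehat H-\epsilon\le\widehat Y_t\le\esssup\widehat H+\epsilon\qquad\text{a.s. on }\{\ell_t\ge u_\epsilon\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: existence.} We use the following result \cite[Theorem 1.8 and its proof]{OZ}. Let $S$ be locally bounded and $H$ bounded. Let $U$ satisfy the Inada conditions and have reasonable asymptotic elasticity, and let $V$ be its convex conjugate. Suppose that the class of equivalent local martingale measures with $\E[V(d\Q/d\PP)]<\infty$ is not empty. Then there are a measure $\Q$ in this class, a constant $y>0$ and an $R$-integrable $\pi$ such that $X=X^\pi$ is a supermartingale under every measure of the class, $\E^\Q[X_T]=x$ and $U'(X_T+H)=y\,d\Q/d\PP$.

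The conditions on $U$ follow from (H1), which gives
\begin{equation}\label{UU}
0\le U(\infty)-U\le U'/k .
\end{equation}
The measure $\Q^0$ is in the class because $V(y)\le U(\infty)+y|\phi(\log y)|$.

Put $\alpha_t=\E_t[U'(X_T+H)]$. Then \eqref{opt} holds and $X$ is a $\Q$-martingale. Since $X_T=-\phi(\ell_T)-H$, we have $\ell_T\in L^1(\Q)$, that is, $\Q\in\cM$. Fix $t$ and write $D=\ell_T-\ell_t$ and $\Gamma=\phi(\ell_T)-\phi(\ell_t)$. The martingale property of $X$ under $\Q$ and its supermartingale property under $\Q^0$ give
\begin{equation}\label{rep}
Y_t=\E^\Q_t[H+\Gamma]\le\E^{\Q^0}_t[H+\Gamma].
\end{equation}
Now $-e^{-D}\le k\Gamma\le\log(1+e^D)$ and $\E^\Q_t[e^{-D}]=\E_t[e^D]=1$. By \eqref{ent},
\[
|Y_t|\le\|H\|_\infty+(1+\|A_T\|_\infty)/k .
\]
If $|\sigma|$ is bounded away from zero, then $\int_0^T\pi_t^2dt<\infty$ because $X$ has finite quadratic variation. In case (PJ) the jumps of $\ell$ and $Y$ are bounded, so $\pi$ is bounded by (F3). Thus $(\pi,\alpha)$ is a bounded solution.

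\emph{Step 2: proof of (iii).} Fix $r>0$ and $\theta\in(0,1)$, and choose $u$ such that $|\phi'-1|\le\theta$ on $[u-r,\infty)$. Put $D_r=\max\{D,-r\}$. We have $|D_r|\le D_r+2r$ and $0\le D_r-D\le e^{-D-r}$. Hence, on $\{\ell_t\ge u\}$,
\[
(1-\theta)D-2\theta r-e^{-D-r}/k\ \le\ \Gamma\ \le\ (1+\theta)\log(e^D+e^{-r})+2\theta r .
\]
Inserting this in \eqref{rep} and using \eqref{ent}, we obtain
\[
\essinf\widehat H-e^{-r}/k-\theta(\|A_T\|_\infty+2r)\ \le\ \widehat Y_t\ \le\ \esssup\widehat H+2e^{-r}+\theta(\|A_T\|_\infty+2r).
\]
It suffices to take first $r$ large and then $\theta$ small.

\emph{Step 3: integrability.} Let now $(\pi,\alpha)$ be any bounded solution. By (F3), $|\Psi|\le2\|Y\|_\infty$. By Lemma \ref{coef}(i), if $\beta$ is large enough, the drift of $e^{\beta Y}$ is
\[
e^{\beta Y}\big(\beta b+\tfrac12\beta^2Z^2+\nu(e^{\beta\Psi}-1)\big)\ge e^{\beta Y}(Z^2-C).
\]
Localization gives $\E_\tau\int_\tau^TZ_t^2dt\le C$, and then $\pi\in\Pi_x$ by Lemma \ref{coef}(i). Together with Step 1, this proves (ii) for the solution constructed there.

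Along a sequence $(\tau_i)$ localizing $\alpha$ and $\alpha X$ we have
\[
\E[\alpha_{\tau_i}\phi(\ell_{\tau_i})]=-\alpha_0x-\E[\alpha_{\tau_i}Y_{\tau_i}]\le C .
\]
Since $y\phi(\log y)\ge K^{-1}y\log^+y-C(1+y)$, the family $(\alpha_{\tau_i})$ is bounded in $L\log L$. So $\alpha$ is a martingale and defines a measure $\Q\in\cM$. By the maximal inequality, $\sup_t\ell_t^+$ has an exponential tail under $\PP$ and $\sup_t\ell_t^-$ has one under $\Q$. As $|X|\le C(1+|\ell|)$, it follows from (F2) that the $\Q$-local martingale $X$ is a $\Q$-martingale.

\emph{Step 4: optimality and uniqueness.} By \eqref{UU}, $U(X_T+H)$ is integrable. Let $\pi'\in\Pi_x$ have finite expected utility and put $X'=X^{\pi'}$. By (H1), $\Xi=\exp(k(X_T')^-)$ is integrable. Since $\sup_t|X'_t|\in L^2$, the process $X'$ is a $\Q^0$-martingale, and \eqref{ent} gives
\[
k(X'_t)^-\le\log\E_t[\Xi]+\|A_T\|_\infty .
\]
Thus $\sup_t(X'_t)^-$ has an exponential tail, and by (F2) $X'$ is a supermartingale under every measure in $\cM$. This applies in particular to $X$. By concavity,
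\[
\E[U(X'_T+H)]-\E[U(X_T+H)]\le\alpha_0\,\E^\Q[X'_T-X_T]\le0 .
\]
Hence every bounded solution is optimal. By strict concavity the optimal terminal wealth is unique. It determines the martingale $\alpha$ and the $\Q^0$-martingale $X$, and therefore $\pi$.
\end{proof}

From now on $\alpha_T=U'(X_T^{\pi^*}+H)$ denotes the optimal marginal utility, so that (H2) reads $\E[\alpha_T^2]<\infty$.

\section{Jump-diffusion model}

In this section we are in case (JD). We fix constants $\rho_1,\rho_2$ such that
\[
0<\rho_1\le\rho_t:=\frac{|\eta_t|\sqrt\nu}{\sqrt{\sigma_t^2+\eta_t^2\nu}}\le\rho_2<1,
\]
and we define
\begin{equation}\label{Lambda}
\Lambda_p(\rho)=
\begin{cases}
\dfrac1p+\dfrac1{p-1}+2\log\dfrac p{p-1}, & 1<p<2,\\[10pt]
\log\dfrac{1+\rho}{1-\rho}, & p=2,\ \ \rho\le\frac12,\\[10pt]
\log(2+2\rho)+2\rho^2-\dfrac12, & p=2,\ \ \rho\ge\frac12 .
\end{cases}
\end{equation}
Our first theorem shows that the $p$-th moment is finite below this threshold, and the second gives the converse. The third deals with $p>2$.

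We begin with a computation common to the first two. For $1<p\le2$ put
\[
\cL g=g''-(2p-1)g'+p(p-1)g,\qquad
\kappa_p(\rho)=\begin{cases}0,&p<2,\\ \rho^{-2}-1,&p=2.\end{cases}
\]
Let $g\in C^2_b(\R)$. By \eqref{dyn} and It\^o's formula, the process
\[
\alpha_t^p\,g(\widehat Y_t)-\int_0^t\alpha_{s^-}^p\,\cG_sg(\ell_{s^-},\widehat Y_{s^-},Z_s,\Psi_s)\,ds
\]
is a local martingale, where
\begin{align*}
\cG_tg(u,y,z,\psi)={}&\Big(\frac{p(p-1)}2\zeta^2-p\nu\gamma\Big)g(y)+(b+a_t-p\zeta z)\,g'(y)+\frac{z^2}2g''(y)\\
&+\nu\big((1+\gamma)^pg(y+\psi)-g(y)\big)
\end{align*}
and $\zeta,\gamma,b$ are given by \eqref{alg}--\eqref{b}.

\begin{lemma}\label{gen}
Let $1<p\le2$, $g\in C^2_b(\R)$ and $|\psi|\le M$. Then $|\cG_tg|\le C(1+z^2)$ and, uniformly in the remaining variables,
\begin{align}
\frac2{z^2}\,\cG_tg-g''(y)&\longrightarrow0\qquad\text{as }z\to-\infty,\label{minus}\\
\frac2{z^2}\,\cG_tg-\cL g(y)-2\kappa_p(\rho_t)\,g(y+\psi)&\longrightarrow0\qquad\text{as }z\to+\infty\text{ and }u\to+\infty .\label{plus}
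\end{align}
If $U$ is exponential, \eqref{plus} holds as $z\to+\infty$, uniformly in $u\in\R$.
\end{lemma}

\begin{proof}
The bound follows from Lemma \ref{coef}(i), because $p\le2$. For $z\le0$, Lemma \ref{coef}(ii) shows that all terms other than $z^2g''/2$ are $O(1+|z|)$. As $z,u\to+\infty$, the same lemma and \eqref{phi} give
\[
\frac\zeta z\to1,\qquad\frac{2b}{z^2}\to1,\qquad\frac\gamma z-\frac{\sigma_t}{\eta_t\nu}\to0 .
\]
Thus $\nu(1+\gamma)^p/z^2$ tends to $0$ if $p<2$, and is asymptotic to $\sigma_t^2/(\eta_t^2\nu)=\rho_t^{-2}-1$ if $p=2$. For an exponential utility $\phi'\equiv1$, so $u$ plays no role.
\end{proof}

We also note that
\begin{equation}\label{pert}
(e^{-y})''=e^{-y},\qquad \cL e^{-y}=p(p+1)e^{-y}.
\end{equation}

\begin{theorem}\label{T1}
Assume (JD), (H1) and (H4), and let $1<p\le2$. If $\osc\widehat H<\Lambda_p(\rho_1)$, then for every $x\in\R$
\[
\E\big[U'(X^{\pi^*}_T+H)^p\big]<\infty .
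\]
In particular, (H2) holds whenever $\osc\widehat H<\Lambda_2(\rho_1)$.
\end{theorem}

\begin{proof}
Let $g_*$ be the function of Lemma \ref{special} with $\rho=\rho_1$. It is positive on an open interval of length $\Lambda_p(\rho_1)$. After translating it, we can find a compact interval $J$ on which $g_*>0$ and whose interior contains $[\essinf\widehat H,\esssup\widehat H]$. For small $\epsilon>0$, the function $g=g_*-\epsilon e^{-y}$ takes values in $(0,1)$ on $J$. We extend it from $J$ to a function $g\in C^2_b(\R)$ with $0<\inf g\le g\le1$.

Since $\kappa_p(\rho_t)\le\kappa_p(\rho_1)$, Lemma \ref{special} and \eqref{pert} give, for $y\in J$ and all $\psi$,
\[
g''(y)\le-\epsilon e^{-y},\qquad \cL g(y)+2\kappa_p(\rho_t)g(y+\psi)\le-\epsilon p(p+1)e^{-y}.
\]
We restrict to $|\psi|\le2\|Y\|_\infty$. By Lemma \ref{gen} there are $u_0$ and $z_0$ such that $\cG_tg\le0$ for $u\ge u_0$, $y\in J$ and $|z|\ge z_0$. For $|z|\le z_0$, $\cG_tg$ is bounded. By Proposition \ref{prel}(iii) we may increase $u_0$ so that $\widehat Y_t\in J$ on $\{\ell_t\ge u_0\}$. On $\{\ell_t<u_0\}$ we use the bound $|\cG_tg|\le C(1+z^2)$.

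Altogether, the drift of $F=\alpha^pg(\widehat Y)$ is at most
\[
CF+Ce^{pu_0}(1+Z^2)\qquad d\PP\otimes dt\text{-a.e.}
\]
Along a localizing sequence $(\tau_i)$ we get
\[
\E\big[e^{-C\tau_i}F_{\tau_i}\big]\le F_0+Ce^{pu_0}\,\E\int_0^T(1+Z_t^2)\,dt,
\]
which is finite by Proposition \ref{prel}(ii). Fatou's lemma and $\inf g>0$ complete the proof.
\end{proof}

\begin{theorem}\label{T2}
Assume (JD), (H1) and (H4). Let $1<p\le2$ and $x\in\R$, and let $I$ be a compact interval of length greater than $\Lambda_p(\rho_2)$. Then there is a bounded liability $H$ such that $\widehat H\in I$ a.s. and
\[
\E\big[U'(X^{\pi^*}_T+H)^p\big]=\infty .
\]
\end{theorem}

\begin{proof}
We run the system forward in time with suitable controls $Z,\Psi$, and define $H$ as the terminal value of $Y$.

\emph{Step 1: a strict subsolution.} Let $g_*$, $y_0$ and $y_\pm$ be as in Lemma \ref{special} with $\rho=\rho_2$, and put $\kappa=\kappa_p(\rho_2)$. Moving a constant from $x$ to $H$ does not change $\alpha_T$. So we may assume that there is a compact interval $J$ with
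\[
[y_-,y_+]\subset\operatorname{int}J,\qquad J\subset\operatorname{int}I .
\]
Choose $\epsilon>0$ so small that $g=g_*+\epsilon e^{-y}$ is negative at both endpoints of $J$, and put $\bar g=\max_Jg>1$. Only the values of $g$ on $J$ will be used, so Lemma \ref{gen} applies. By Lemma \ref{special} and \eqref{pert}, there is $r>0$ such that $[-r,r]\subset\operatorname{int}J$ and
\[
g\ge1\ \text{ on }[-r,r],\qquad g''>0\ \text{ on }(-\infty,y_0+r],\qquad \cL g+2\kappa>0\ \text{ on }[y_0-r,\infty).
\]
Since $\kappa_p(\rho_t)\ge\kappa$, Lemma \ref{gen} provides a number $u_0$ with the following property. For every $\lambda>0$ there is $m>0$ such that
\begin{equation}\label{sub}
\cG_tg(u,y,z,\psi)\ge\lambda g(y)
\end{equation}
whenever $u\ge u_0$, $y\in J$, $|y+\psi|\le r$, and either $z=-m$ and $y\le y_0+r$, or $z=m$ and $y\ge y_0-r$.

\emph{Step 2: the forward construction.} Let $0<T_0<T$. On $[0,T_0]$ we take the bounded solution with horizon $T_0$ and liability $-A_{T_0}$, so that $\widehat Y_{T_0}=0$.

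Let $Z,\Psi$ be bounded predictable processes on $(T_0,T]$. By Lemma \ref{coef}(iii), the equation for $\ell$ in \eqref{dyn}, with $\zeta$ and $j$ evaluated at $(\ell_-,Z,\Psi)$, has bounded Lipschitz coefficients. It therefore has a unique strong solution. With $\pi$ given by \eqref{alg}, this extends $(\pi,\alpha)$ to $[0,T]$ in such a way that \eqref{opt} holds and
\[
d\widehat Y=Z\,dW+(b+a)\,dt+\Psi\,dN .
\]
We say that the system is \emph{at rest} when $Z=\Psi=0$. At rest $\widehat Y$ moves with bounded speed. We fix $T_0$ so close to $T$ that, at rest, $\widehat Y$ cannot pass from $J$ to the complement of $I$ during $[T_0,T]$. We also fix $T_1\in(T_0,T)$.

We claim that for every $B\in\cF_{T_0}$ with $\PP(B)>0$ there are bounded controls such that
\begin{equation}\label{claim}
\widehat Y\in I\ \text{ on }[T_0,T],\qquad \E[\alpha_T^p1_B]\ge1 .
\end{equation}
To prove this, we may shrink $B$ and assume that $|\ell_{T_0}|\le M$ on $B$. Outside $B$ the system stays at rest.

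\emph{Step 3: reaching a high marginal utility.} On $B$ we use $Z=m_0$ and $\Psi=0$ up to the first time $\tau_0$ after $T_0$ at which $N$ jumps, or $|\widehat Y|=r$, or $\ell\le\ell_{T_0}-1$, or $t=T_1$. Then $\tau_0>T_0$ and $|\widehat Y_{\tau_0}|\le r$. Since
\[
\E[1_B(N_{\tau_0}-N_{T_0})]=\nu\,\E[1_B(\tau_0-T_0)]>0,
\]
$N$ jumps at $\tau_0$ on a subset of $B$ of positive probability. On this subset $\ell_{\tau_0}\ge-M-1+j_{\tau_0}$. By Lemma \ref{coef}(ii), $j\to\infty$ uniformly as $m_0\to\infty$. We can therefore fix $m_0$ such that
\[
B_1=B\cap\{\alpha_{\tau_0}^p\ge2\bar g\,e^{pu_0}\}
\]
has positive probability. On $B\setminus B_1$ the system is at rest after $\tau_0$.

\emph{Step 4: amplification.} Let $\lambda>0$ and let $m$ be as in Step 1. On $B_1$ we define the controls recursively. Given $\tau_i$, we use
\[
\Psi=-\widehat Y_{\tau_i},\qquad Z=\begin{cases}-m&\text{if }\widehat Y_{\tau_i}\le y_0,\\ \phantom{-}m&\text{if }\widehat Y_{\tau_i}>y_0,\end{cases}
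\]
up to the first time $\tau_{i+1}>\tau_i$ at which $N$ jumps or $|\widehat Y-\widehat Y_{\tau_i}|=r$. We stop at the first time $\tau$ at which $\widehat Y\in\partial J$, or $\ell\le u_0$, or $t=T$. After $\tau$ the system is at rest.

The times $\tau_i$ cannot accumulate, because $N$ has finitely many jumps and the continuous part of $\widehat Y$ has bounded coefficients. Every jump takes $\widehat Y$ into $[-r,r]$. Hence $\widehat Y\in J$ on $[\tau_0,\tau]$, the first part of \eqref{claim} holds, and \eqref{sub} applies on $(\tau_0,\tau]$. By (F1), $\sup_{t\ge T_0}\alpha_t^p$ is integrable on $B$. So $e^{-\lambda(t-\tau_0)}\alpha_t^pg(\widehat Y_t)$ is a submartingale on $[\tau_0,\tau]$, on the event $B_1$.

At time $\tau$ this process is negative if $\widehat Y_\tau\in\partial J$. It is at most $\bar ge^{pu_0}$ if $\ell_\tau\le u_0$, and at most $\bar ge^{-\lambda(T-T_1)}\alpha_T^p$ if $\tau=T$. Since $g(\widehat Y_{\tau_0})\ge1$, we obtain on $B_1$
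\begin{equation}\label{amp}
\alpha_{\tau_0}^p\le\bar g\,e^{pu_0}+\bar g\,e^{-\lambda(T-T_1)}\,\E_{\tau_0}[\alpha_T^p].
\end{equation}
By the definition of $B_1$,
\[
\E[\alpha_T^p1_B]\ge\frac{e^{\lambda(T-T_1)}}{2\bar g}\,\E[\alpha_{\tau_0}^p1_{B_1}].
\]
The last expectation is positive and does not depend on $\lambda$. Taking $\lambda$ large proves \eqref{claim}.

\emph{Step 5: conclusion.} On each event $\{N_{T_0}=i\}$, $i\ge0$, we use the controls given by \eqref{claim} for that event. The resulting pair $(\pi,\alpha)$ is a bounded solution for the liability $H=Y_T$. Moreover $\widehat H=\widehat Y_T\in I$ and $\E[\alpha_T^p]=\infty$. By Proposition \ref{prel}(i), $\pi$ is the optimal strategy for $H$.
\end{proof}

\begin{remark}
For $p<2$, Theorems \ref{T1} and \ref{T2} identify the threshold for arbitrary predictable coefficients satisfying (JD). For $p=2$ they identify it when $\rho_t$ is constant, and otherwise place it between $\Lambda_2(\rho_1)$ and $\Lambda_2(\rho_2)$. The borderline case is treated in Section 5 for the exponential utility only. The liabilities constructed in Theorem \ref{T2} are path dependent.
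\end{remark}

\begin{remark}
Since $\Lambda_p\to\infty$ as $p\downarrow1$, for every bounded $H$ we have $\alpha_T\in L^p$ for some $p>1$. If $h$ is bounded and predictable, \eqref{UU} and $\ARA\le K$ give
\[
|U(X_T^{\pi^*+h}+H)|\le C\big(1+\alpha_T\,e^{K|(h\cdot R)_T|}\big),
\]
which is integrable by (F1) and H\"older's inequality. Thus, under our assumptions, condition (H3) in \cite[Proposition 2.1]{SST} always holds, whereas (H2) is a real restriction.
\end{remark}

We now turn to the exponents larger than $2$.

\begin{theorem}\label{T3}
Assume (JD), (H1) and (H4), and fix $x\in\R$. The set of liabilities $H$ such that
\[
\E\big[U'(X^{\pi^*}_T+H)^p\big]<\infty\qquad\text{for some }p>2
\]
is meagre in $L^\infty(\cF_T)$. If $\mu,\sigma,\eta$ are constant, the set of functions $h$ such that $H=h(S_T)$ has this property is meagre in $C_b((0,\infty))$, with the supremum norm.
\end{theorem}

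\begin{proof}
It suffices to show that, for $p>2$ and $M>0$, the set $\mathcal C=\{H:\E[\alpha_T^p]\le M\}$ is closed and has empty interior, and likewise for its preimage in $C_b((0,\infty))$.

\emph{Step 1: $\mathcal C$ is closed.} Let $(X,\alpha)$ and $(X',\alpha')$ correspond to $H$ and $H'$. Proposition \ref{prel}(i) gives $\E[(\alpha_T-\alpha'_T)(X_T-X'_T)]\ge0$. We insert $X_T=-\phi(\ell_T)-H$ and its analogue for $X'_T$. Using $\phi'\ge1/K$ and $(s-s')(\log s-\log s')\ge4(\sqrt s-\sqrt{s'})^2$, we find
\[
\frac4K\,\E\Big[\big(\sqrt{\alpha_T}-\sqrt{\alpha'_T}\big)^2\Big]\le(\alpha_0+\alpha_0')\,\|H-H'\|_\infty .
\]
By Proposition \ref{prel}(ii), $\alpha_0=U'(x+Y_0)$ is bounded on bounded sets of liabilities. So $\alpha_T$ depends continuously in probability on $H$, and $\mathcal C$ is closed by Fatou's lemma.

\emph{Step 2: oscillating perturbations.} Put $\Theta=W$ for the first statement and $\Theta=\sigma^{-1}\log S$ for the second. If the interior is not empty, there are $H$ and $\epsilon>0$ such that
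\[
H_m=H+\epsilon\sin(m\Theta_T)\in\mathcal C\qquad\text{for all }m\in\mathbb N .
\]
We mark the corresponding processes with a superscript $m$. For large $m$ put
\[
t_m=T-m^{-2},\qquad G_m=m(W_T-W_{t_m}),\qquad w_m=1+\cos(m\Theta_{t_m})\in[0,2].
\]
The variable $G_m$ is standard normal and independent of $\cF_{t_m}$. Hence
\[
|\E[Hw_mG_m]|\le2\,\|H-\E_{t_m}[H]\|_2\to0 .
\]
Moreover, $m(\Theta_T-\Theta_{t_m})-G_m\to0$ in probability, and $\E[\sin(s+G_m)G_m]=e^{-1/2}\cos s$. Finally, $\Theta_{t_m}$ is the sum of $W_{t_m}$ and an independent variable, so $\E[w_m\cos(m\Theta_{t_m})]\to1/2$. Therefore
\begin{equation}\label{lim}
\E[H_mw_mG_m]\longrightarrow\frac{\epsilon}{2\sqrt e}>0 .
\end{equation}

On the other hand, by \eqref{dyn},
\[
H_m=Y^m_{t_m}+\int_{t_m}^TZ^m\,dW+\int_{t_m}^Tb^m\,dt+\int_{t_m}^T\Psi^m\,dN .
\]
Put $V_m=\int_{t_m}^T((Z^m_t)^+)^2dt$. We multiply by $w_mG_m$ and take expectations. The first term contributes zero. The second contributes
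\[
\E\Big[w_m\,m\int_{t_m}^TZ_t^m\,dt\Big]\le2\,\E\big[V_m^{1/2}\big].
\]
By Lemma \ref{coef}(ii), $|b^m|\le C(1+|Z^m|+((Z^m)^+)^2)$. By Proposition \ref{prel}(ii), the last two terms then have $L^2$ norm at most $C(m^{-1}+\|V_m\|_2)$, with $C$ independent of $m$. Thus
\begin{equation}\label{upper}
\E[H_mw_mG_m]\le C\big(m^{-1}+\|V_m\|_2^{1/2}+\|V_m\|_2\big).
\end{equation}

\emph{Step 3: $\|V_m\|_2\to0$.} By Proposition \ref{prel}(ii) and the energy inequality, $\int_0^T(Z_t^m)^2dt$ is bounded in $L^3$. So it is enough to prove that $V_m\to0$ in probability. Since $p>2$, the Burkholder--Davis--Gundy and Doob inequalities give
\[
\nu\,\E\int_0^T(\alpha^m_{t^-})^p|\gamma^m_t|^pdt=\E\sum_{t\le T}|\Delta\alpha^m_t|^p\le\E\big[[\alpha^m]_T^{p/2}\big]\le CM .
\]
Also $\sup_t|\ell^m_t|\le C(1+\sup_t|X^m_t|)$, which is bounded in $L^2$ by Proposition \ref{prel}(ii). Hence $\int_0^T|\gamma_t^m|^pdt$ is bounded in probability. Lemma \ref{coef}(ii) gives $(Z^m)^+\le C(1+|\gamma^m|)$, and by H\"older's inequality
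\[
V_m\le C\,m^{-2(1-2/p)}\Big(\int_0^T\big(1+|\gamma^m_t|\big)^pdt\Big)^{2/p}\longrightarrow0\qquad\text{in probability.}
\]
Now \eqref{upper} contradicts \eqref{lim}.
\end{proof}

Combining Theorems \ref{T1} and \ref{T3} with Baire's theorem, we see that the exponent in (H2) is the best one available.

\begin{corollary}
Assume (JD), (H1) and (H4), and fix $x\in\R$. For a residual, hence dense, set of liabilities in the open set $\{H\in L^\infty:\osc\widehat H<\Lambda_2(\rho_1)\}$, the optimal marginal utility belongs to $L^p$ if and only if $p\le2$.
\end{corollary}

\section{Pure jump and pure diffusion models}

In this section we show that the thresholds disappear when the price has only one source of risk. The filtration is still generated by $W$ and $N$, so the market remains incomplete.

\begin{theorem}\label{T4}
Assume (H1) and (H4). In cases (PJ) and (PD), for every $x\in\R$ and every bounded $H$,
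\[
\E\big[U'(X^{\pi^*}_T+H)^p\big]<\infty\qquad\text{for all }p\in\R .
\]
In case (PJ) the optimal strategy is bounded.
\end{theorem}

\begin{proof}
By Proposition \ref{prel}(ii), $Y$ and $\Psi$ are bounded. In case (PJ), $j=\log(1-\mu/(\eta\nu))$ is bounded and the third equation in \eqref{alg} gives $|\pi^*\eta|\le|\Psi|+|j|/k$. So $\pi^*$ is bounded, and $|\ell_T|\le C(1+|X_T|)$ has all exponential moments by (F1). In case (PD), $\zeta=\mu/\sigma$ and $|j|\le K|\Psi|$ are bounded, and we apply (F1) to the equation for $\ell$ in \eqref{dyn}.
\end{proof}

\begin{remark}
In \cite[Proposition 5.1]{SST}, optimality for the exponential utility in the pure jump model is obtained under a martingale assumption and a boundedness assumption on $Z$ or $\Psi$. By Proposition \ref{prel} and Theorem \ref{T4}, in case (PJ) the martingale property and the boundedness of $\Psi$ hold automatically.
\end{remark}

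\begin{remark}
Cases (PD) and (PJ) correspond to $\rho=0$ and $\rho=1$, and in both the threshold for (H2) is infinite. However,
\[
\Lambda_2(\rho)\sim2\rho\quad\text{as }\rho\downarrow0,\qquad\qquad\Lambda_2(\rho)\to\tfrac32+\log4\quad\text{as }\rho\uparrow1 .
\]
The threshold is thus discontinuous at both ends. In particular, for fixed $\sigma$ and $\nu$, the smaller the jumps, the smaller the liabilities for which (H2) can fail.
\end{remark}

\section{Exponential utility}

In this last section $U(x)=-e^{-\delta x}$ and we are in case (JD). In the normalization $\delta=1$ we have $\phi(u)=u$. For $z=\psi=0$, system \eqref{alg} then gives $\zeta=\pi\sigma$, $j=-\pi\eta$ and $\pi=q_t$, so that $b=-a_t$ by \eqref{b}. Hence $\widehat Y$ is constant when the system is at rest. This allows us to settle the borderline case.

\begin{proposition}\label{crit}
For the exponential utility, Theorem \ref{T2} also holds when the length of $I$ is equal to $\Lambda_p(\rho_2)$.
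\end{proposition}

\begin{proof}
We follow the proof of Theorem \ref{T2}. Since $\widehat Y$ is constant at rest, we can take $J=I=[y_-,y_+]$ and any $T_0\in(0,T)$. For $\epsilon>0$, the function $g=g_*+\epsilon e^{-y}$ is now positive at the endpoints of $J$, but at most $\epsilon e^{-y_-}$ there. By the last statement of Lemma \ref{gen}, \eqref{sub} holds for all $u\in\R$. We therefore omit Step 3, put $\tau_0=T_0$ and $B_1=B$, and do not stop on the level of $\ell$.

Using $\alpha_\tau^p\le\E_\tau[\alpha_T^p]$, we obtain in place of \eqref{amp}
\[
\alpha_{T_0}^p\le\max\big\{\epsilon e^{-y_-},\ \bar g\,e^{-\lambda(T-T_0)}\big\}\,\E_{T_0}[\alpha_T^p]\qquad\text{on }B .
\]
Given $B$, we choose first $\epsilon$ small and then $\lambda$ large, which gives \eqref{claim}. Step 5 is unchanged.
\end{proof}

Together with Theorems \ref{T1} and \ref{T3}, this gives a complete answer for constant coefficients.

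\begin{corollary}
Let $U(x)=-e^{-\delta x}$, let $\mu$, $\sigma\ne0$ and $\eta\ne0$ be constant, and let $p>1$ and $L>0$. The optimal marginal utility belongs to $L^p$ for every liability with $0\le H\le L$ if and only if
\[
p\le2\qquad\text{and}\qquad\delta L<\Lambda_p(\rho).
\]
\end{corollary}

The criterion involves neither the horizon nor the drift. For example, if $\sigma=0.2$, $\eta=-0.1$ and $\nu=1$, then $\rho=1/\sqrt5$. In this market (H2) holds for all liabilities with values in $[0,L]$ exactly when $\delta L<\log\frac{\sqrt5+1}{\sqrt5-1}\approx0.96$.

We close with the pure investment problem. If $H=0$, Theorem \ref{T1} gives (H2) whenever $\osc A_T<\Lambda_2(\rho_1)$. A random drift can play the role of the liability, and the same constant is sharp.

\begin{proposition}
Let $U(x)=-e^{-\delta x}$, $H=0$, and let $\sigma\ne0$ and $\eta\ne0$ be constant. There is a bounded predictable drift $\mu$ such that $\osc A_T\le\Lambda_2(\rho)$ and (H2) fails.
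\end{proposition}

\begin{proof}
Take $\mu=0$ on $[0,T/2]$, so that $A_{T/2}=0$. By Proposition \ref{crit}, applied with horizon $T/2$, there is a bounded solution on $[0,T/2]$ with $0\le Y_{T/2}\le\Lambda_2(\rho)$ and $\E[\alpha_{T/2}^2]=\infty$.

The maximum in \eqref{a} is a continuous, strictly increasing function of $\mu\ge0$, with range $[0,\infty)$. So on $(T/2,T]$ we can choose a bounded $\cF_{T/2}$-measurable drift such that $a=2Y_{T/2}/T$. Then $A_T=Y_{T/2}$. We continue the solution at rest. This gives $\widehat Y_T=\widehat Y_{T/2}=A_T$, that is, $Y_T=0$. We have thus found the bounded solution for $H=0$, and $\E[\alpha_T^2]\ge\E[\alpha_{T/2}^2]=\infty$.
\end{proof}

\section{Appendix}

The special function used in Section 3 solves $\max\{g'',\cL g+2\kappa\max g\}=0$. The two terms correspond to the limits \eqref{minus} and \eqref{plus}.

\begin{lemma}\label{special}
Let $1<p\le2$, $0<\rho<1$, $\kappa=\kappa_p(\rho)$ and $y_0=\log\frac{p-1}p$. There is a concave function $g_*\in C^2(\R)$ with $\max g_*=g_*(0)=1$ such that
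\[
g_*''=0\ \text{ and }\ \cL g_*+2\kappa\le0\quad\text{on }(-\infty,y_0],\qquad\qquad \cL g_*+2\kappa=0\quad\text{on }[y_0,\infty).
\]
It has exactly two zeros $y_-<0<y_+$, and $y_+-y_-=\Lambda_p(\rho)$.
\end{lemma}

\begin{proof}
For $y\ge y_0$ put
\[
g_*(y)=(1+\kappa)\big(pe^{(p-1)y}-(p-1)e^{py}\big)-\kappa .
\]
The operator $\cL$ annihilates both exponentials. Hence $\cL g_*=-p(p-1)\kappa=-2\kappa$, since either $p=2$ or $\kappa=0$. Moreover $g_*(0)=1$, $g_*'(0)=0$ and
\[
g_*''(y)=(1+\kappa)\,p(p-1)\,e^{(p-1)y}\big(p-1-pe^y\big),
\]
which vanishes at $y_0$ and is negative for $y>y_0$. We extend $g_*$ to $y<y_0$ by its tangent line at $y_0$, whose slope is positive. The result is concave and of class $C^2$, with maximum at $0$ and exactly two zeros. On $(-\infty,y_0]$ the function $\cL g_*+2\kappa$ is increasing and it vanishes at $y_0$, so it is nonpositive.

It remains to locate the zeros. If $p<2$, then $y_+=\log\frac p{p-1}=-y_0$ and
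\[
y_0-y_-=\frac{g_*(y_0)}{g_*'(y_0)}=\frac{2p-1}{p(p-1)}=\frac1p+\frac1{p-1}.
\]
If $p=2$, then $y_0=-\log2$ and $g_*(y)=1-\rho^{-2}(e^y-1)^2$ for $y\ge y_0$, so $y_+=\log(1+\rho)$. For $\rho\le1/2$ we have $y_-=\log(1-\rho)\ge y_0$. For $\rho>1/2$ the left zero lies on the tangent line, and
\[
y_0-y_-=\frac{g_*(y_0)}{g_*'(y_0)}=\frac{1-1/(4\rho^2)}{1/(2\rho^2)}=2\rho^2-\frac12 .
\]
In each case $y_+-y_-$ is given by \eqref{Lambda}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Be} D. Becherer, Bounded solutions to backward SDE's with jumps for utility optimization and indifference hedging, \emph{Ann. Appl. Probab.} 16 (2006), 2027--2054.

\bibitem{Bu} D. L. Burkholder, Boundary value problems and sharp inequalities for martingale transforms, \emph{Ann. Probab.} 12 (1984), 647--702.

\bibitem{Ch} K. P. Choi, A sharp inequality for martingale transforms and the unconditional basis constant of a monotone basis in $L^p(0,1)$, \emph{Trans. Amer. Math. Soc.} 330 (1992), 509--529.

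\bibitem{CS} T. Choulli and C. Stricker, Minimal entropy--Hellinger martingale measure in incomplete markets, \emph{Math. Finance} 15 (2005), 465--490.

\bibitem{DGRSSS} F. Delbaen, P. Grandits, T. Rheinl\"ander, D. Samperi, M. Schweizer and C. Stricker, Exponential hedging and entropic penalties, \emph{Math. Finance} 12 (2002), 99--123.

\bibitem{FMW} C. Frei, M. Mocha and N. Westray, BSDEs in utility maximization with BMO market price of risk, \emph{Stochastic Process. Appl.} 122 (2012), 2486--2519.

\bibitem{FI} A. Fromm and P. Imkeller, Utility maximization via decoupling fields, \emph{Ann. Appl. Probab.} 30 (2020), 2665--2694.

\bibitem{HJ} L. P. Hansen and R. Jagannathan, Implications of security market data for models of dynamic economies, \emph{J. Polit. Econ.} 99 (1991), 225--262.

\bibitem{HHIRZ} U. Horst, Y. Hu, P. Imkeller, A. R\'eveillac and J. Zhang, Forward-backward systems for expected utility maximization, \emph{Stochastic Process. Appl.} 124 (2014), 1813--1848.

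\bibitem{HIM} Y. Hu, P. Imkeller and M. M\"uller, Utility maximization in incomplete markets, \emph{Ann. Appl. Probab.} 15 (2005), 1691--1712.

\bibitem{Ka} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.

\bibitem{KS} D. Kramkov and W. Schachermayer, The asymptotic elasticity of utility functions and optimal investment in incomplete markets, \emph{Ann. Appl. Probab.} 9 (1999), 904--950.

\bibitem{KW} D. Kramkov and K. Weston, Muckenhoupt's $(A_p)$ condition and the existence of the optimal martingale measure, \emph{Stochastic Process. Appl.} 126 (2016), 2615--2633.

\bibitem{LQ} T. Lim and M.-C. Quenez, Exponential utility maximization in an incomplete market with defaults, \emph{Electron. J. Probab.} 16 (2011), 1434--1464.

\bibitem{MeSt} C. Mereu and R. Stelzer, A BSDE arising in an exponential utility maximization problem in a pure jump market model, \emph{Stochastics} 89 (2017), 240--258.

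\bibitem{M} R. C. Merton, Optimum consumption and portfolio rules in a continuous-time model, \emph{J. Econom. Theory} 3 (1971), 373--413.

\bibitem{Mo} M.-A. Morlais, A new existence result for quadratic BSDEs with jumps with application to the utility maximization problem, \emph{Stochastic Process. Appl.} 120 (2010), 1966--1995.

\bibitem{OZ} M. P. Owen and G. \v Zitkovi\'c, Optimal investment with an unbounded random endowment and utility-based pricing, \emph{Math. Finance} 19 (2009), 129--159. Numbering as in arXiv:0706.0478.

\bibitem{SST} M. Santacroce, P. Siri and B. Trivellato, Forward backward SDEs systems for utility maximization in jump diffusion models, arXiv:2302.08253 (2023).

\bibitem{ST} M. Santacroce and B. Trivellato, Forward backward semimartingale systems for utility maximization, \emph{SIAM J. Control Optim.} 52 (2014), 3517--3537.

\bibitem{Sch} W. Schachermayer, Optimal investment in incomplete markets when wealth may become negative, \emph{Ann. Appl. Probab.} 11 (2001), 694--734.

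\end{thebibliography}

\end{document}
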